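\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\title{Sharp Convergence Rates for Q-Learning under Finite Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sester and Decker proved that their robust Q-learning algorithm for finite ambiguity sets converges almost surely, but gave no rate. We determine the rate. We prove a time-uniform error bound for arbitrary deterministic learning rates and arbitrary adaptive exploration, which implies their theorem under weaker assumptions. For discount factor $\alpha$ and $H=(1-\alpha)^{-1}$, it shows that $\widetilde O(H^5/\varepsilon^2)$ visits per state--action pair, plus a burn-in, suffice for accuracy $\varepsilon$. The exponent five is exact. With three states and two candidate models, no deterministic sequence of learning rates does better, even if the transition kernels are known. The algorithm is therefore slower than classical Q-learning by a full factor $H$. The burn-in is also of optimal order under adaptive exploration. Finally, keeping one Q-table per candidate, with the same observations, removes the burn-in and gives $\widetilde O(H^4/\varepsilon^2)$ at every accuracy.

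\medskip
\noindent\textbf{Keywords:} Q-learning; robust Markov decision processes; model uncertainty; sample complexity; lower bounds
\end{abstract}

\maketitle

\section{Introduction}

A Markov decision process describes an agent who collects discounted rewards while steering a random system. Its solution depends on the transition probabilities, and often several competing models for them are available. The robust approach of \citet{iyengar} and \citet{nilim} gathers these models in an ambiguity set and judges each decision by the least favorable one.

For finite ambiguity sets that can only be simulated, \citet{sd} proposed a natural version of $Q$-learning. In each step the learner picks the candidate model that currently looks worst and makes an ordinary $Q$-learning update with a new sample from it. Their main result, Theorem~3.1, is that the iterates converge almost surely under the Robbins--Monro conditions. Their Theorem~3.7 bounds the error in terms of an empirical Bellman residual. It does not say how fast the residual decays, and the authors state that they claim no iteration rate.

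Let $\alpha$ be the discount factor and $H=(1-\alpha)^{-1}$. Classical $Q$-learning needs about $H^4/\varepsilon^2$ visits per state--action pair to reach accuracy $\varepsilon$ \citep{li24}, and one might expect the same here. A coin toss game shows why this is false. Suppose that each action of the agent names a biased coin, and that nature then either tosses it or lets the agent wait. Nature never tosses a coin that favors the agent, so the value of the game is zero. If the learner overestimates the value of waiting, however, slightly favorable coins look like nature's best reply, and the algorithm tosses them. The luckiest of them raises the estimate further, which makes still better coins eligible. The estimate climbs in this way until discounting stops it, at about $H$ times the fluctuation of a single table entry. In classical $Q$-learning the worst-case factor is only $\sqrt H$.

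In this paper we turn this example into a lower bound and prove a matching upper bound. The information setting is that of \citet{sd}: the learner sees successor states and rewards from all candidate simulators, and knows neither the kernels nor the reward function.

\subsection{Our contribution}
For this summary let the rewards be bounded by one, and let $K$ be the largest support size of a candidate law. The notation $\widetilde O$ hides logarithmic factors.
\begin{enumerate}
\item[1.)] We prove an explicit, time-uniform error bound for the unmodified algorithm (Theorem~\ref{thm:main}). It contains no residual, and it holds for all deterministic learning rates and all exploration rules. It implies the convergence theorem of \citet{sd} without square summability (Corollary~\ref{cor:as}) and gives the complexity $\widetilde O(H^5/\varepsilon^2+H^2K)$ per pair (Corollary~\ref{cor:sample}).
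\item[2.)] We show that $H^5/\varepsilon^2$ is necessary, up to logarithms, for \emph{every} deterministic sequence of learning rates, monotone or not (Theorem~\ref{thm:lower}).
\item[3.)] We show that the burn-in $H^2K$ in Theorem~\ref{thm:main} is optimal up to a universal constant (Proposition~\ref{prop:burn}).
\item[4.)] We show that a variant with one table per candidate needs only $\widetilde O(H^4/\varepsilon^2)$ visits per pair, for all $\varepsilon\in(0,H]$ (Theorem~\ref{thm:variant}).
\end{enumerate}

\subsection{Related work}
Almost sure convergence of classical $Q$-learning is due to \citet{watkins} and \citet{tsitsiklis}, and early finite-time bounds are due to \citet{evendar}. Bounds with horizon dependence $H^5$ were proved by \citet{wainwright}, \citet{qu} and \citet{li22}. They turned out to be loose: \citet{li24} obtained $H^4$ for $\varepsilon\le1$, with a matching lower bound for constant and rescaled linear learning rates. \citet{peng} improved the transient term along a Markovian trajectory, and \citet{bonnerjee} constructed data-dependent anytime bounds. These results concern a single transition kernel.

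For ambiguity balls, \citet{wang24} give finite-sample bounds in the Kullback--Leibler case. The work closest to ours is \citet{jiao}, who obtain a horizon dependence of at most $H^4$ for total variation balls. They too update along a sample from an approximately worst-case kernel, but they determine this kernel from the value function of an earlier stage. Theorem~\ref{thm:lower} shows that, for general finite ambiguity sets, sampling from the currently worst kernel does not preserve the quartic rate. We know of no earlier rate for the algorithm of \citet{sd}, and of no earlier quintic lower bound for a $Q$-learning method with optimally tuned learning rates.

A robust problem with a finite ambiguity set is a turn-based stochastic game. With a generative model, variance-reduced and plug-in methods solve such games at the minimax rate $\widetilde O(H^3/\varepsilon^2)$ \citep{sidford,cui}. Our lower bounds concern the algorithm of \citet{sd}, and we do not improve on that minimax rate. The variant in Theorem~\ref{thm:variant} is the known minimax $Q$-learning recursion \citep{littman,szepesvari} applied to this game. Only the error bound is ours.

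Several of our tools have earlier sources. Contracting over rounds of updates goes back to \citet{tsitsiklis} and \citet{evendar}. It is classical that bounded noise permits learning rates $o(1/\log n)$ \citep{benaim}. The lower bound amplifies the overestimation effect described by \citet{thrun}. Theorem~\ref{thm:variant} compares the iterates with deterministic envelopes, as in \citet{peng}; see also \citet{wainwright}. Our envelope is an explicit logarithm, which commutes with both maxima and minima and leads to a product martingale of the kind used by \citet{waudby}.

\subsection{Structure}
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:alg} recalls the algorithm and states the results. All proofs are in Appendix~\ref{sec:proofs}.

\section{Setting and specification of the problem}\label{sec:setting}

\subsection{Setting}
Let $\X$ and $A$ be finite sets of states and actions, and put $\Zc=\X\times A$ and $d=|\Zc|$. Each pair $z\in\Zc$ carries $N$ candidate laws $\PP^{(1)}(z),\dots,\PP^{(N)}(z)$ on $\X$, each supported on at most $K\le|\X|$ states. The reward $r:\Zc\times\X\to\R$ satisfies $|r|\le C_r$ for some $C_r>0$. We fix $\alpha\in(0,1)$ and put $H=(1-\alpha)^{-1}$. The integral of a function $g$ under a law $P$ is written $Pg$. Logarithms are natural, and intervals of indices are intervals of integers.

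\subsection{Dynamic programming}
The agent maximizes the expected discounted reward, while nature picks a candidate after each action in order to minimize it. By \citet{iyengar}, or \citet[Proposition~2.2]{sd}, the robust value function $V$ and the robust $Q$-function $Q^*$ are the unique solution of
\begin{equation}\label{eq:bellman}
Q^*(z)=\min_k\PP^{(k)}(z)g_z^*,\qquad g_z^*(y)=r(z,y)+\alpha V(y),\qquad V(y)=\max_{a\in A}Q^*(y,a).
\end{equation}
All three functions are bounded in absolute value by $C_rH$.

\subsection{Queries and learning rates}
We realize the simulators as independent variables $Y_i^{(k)}(z)\sim\PP^{(k)}(z)$, $i\ge0$. At iteration $t$ the learner queries a pair $Z_t$. Let $N_t(z)$ count the queries of $z$ before time $t$, and put $N_t^*=\min_zN_t(z)$. The query of $z$ with $N_t(z)=i$ reveals $Y_i^{(k)}(z)$ and its reward for every $k$. We write $\widehat\PP_i^{(k)}(z)$ for the empirical law of $Y_0^{(k)}(z),\dots,Y_{i-1}^{(k)}(z)$.

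A \emph{query rule} chooses $Z_t$ from the past observations and independent randomization. The $\sigma$-algebra $\G_t$ contains this information, including $Z_t$. The trajectories generated by the behavior rules of \citet{sd} are query rules, and so are the independent queries of their Remark~3.5. Another example is the \emph{cyclic} rule, which repeats a \emph{sweep} through all pairs in a fixed order.

The learning rates form a deterministic sequence $(\gamma_i)_{i\ge0}\subseteq[0,1]$, indexed by the visit count. The \emph{mass} of a set of indices is the sum of its learning rates. A \emph{round} is an interval of iterations during which the learning rates applied to each pair add up to at least one. We denote by $\rho(S,T)$ the largest number of disjoint rounds in $[S,T)$. This number is observable.

\section{Robust \textit{Q}-Learning Algorithm}\label{sec:alg}

\subsection{The algorithm and its rate of convergence}

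\begin{alg}[\citealp{sd}]\label{alg:sd}
Fix $Q_0:\Zc\to\R$. For $t=0,1,\dots$ put $z=Z_t$, $i=N_t(z)$, $v_t(y)=\max_aQ_t(y,a)$ and $g_t(y)=r(z,y)+\alpha v_t(y)$, and proceed as follows.
\begin{enumerate}
\item Select $k_t\in\argmin_k\widehat\PP_i^{(k)}(z)g_t$, with a fixed rule for ties. If $i=0$, all candidates are tied.
\item Observe $Y_i^{(k)}(z)$ and its reward for all $k$.
\item Set $Q_{t+1}(z)=(1-\gamma_i)Q_t(z)+\gamma_i\,g_t\bigl(Y_i^{(k_t)}(z)\bigr)$ and keep all other entries.
\end{enumerate}
\end{alg}

We call $\widehat\PP_i^{(k)}(z)g_t$ the \emph{score} of candidate $k$, and $g_t(Y_i^{(k_t)}(z))$ the \emph{target}. Both involve only observed rewards. Let $B=\max\{\|Q_0\|_\infty,C_rH\}$. Since $C_r+\alpha B\le B$, induction gives $\|Q_t\|_\infty\le B$ and $\|g_t\|_\infty\le B$.

Fix $\delta\in(0,1)$ and numbers $p_i>0$ with $\sum_ip_i\le1$. The $p_i$ enter only the analysis, and the default choice is $p_i=1/((i+1)(i+2))$. Define
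\[
\ell_n=\log\frac{10Ndn^2}{\delta},\qquad \theta_{n,T}=\max_{n\le i<T}\gamma_i\log\frac{4d}{\delta p_i}.
\]

\begin{thm}\label{thm:main}
For every sequence of learning rates and every query rule, the following holds for Algorithm~\ref{alg:sd} with probability at least $1-\delta$. For all $S<T$ such that $n=N_S^*$ is positive and satisfies
\begin{equation}\label{eq:burn}
n\ge32H^2(K+\ell_n),
\end{equation}
we have
\begin{equation}\label{eq:main}
\|Q_T-Q^*\|_\infty\le e^{-\rho(S,T)/(4H)}\|Q_S-Q^*\|_\infty+HB\Bigl(34\sqrt{\theta_{n,T}}+6\sqrt{\ell_n/n}\Bigr).
\end{equation}
\end{thm}

Since $\|Q_S-Q^*\|_\infty\le2B$, the bound can be evaluated from the visit times and the learning rates, and $S$ may be chosen after the run. The number of states enters \eqref{eq:main} only through logarithms.

\begin{cor}\label{cor:as}
Suppose that $\sum_i\gamma_i=\infty$ and that $\gamma_i\log(1/p_i)\to0$ for some choice of $(p_i)$. Then $Q_t\to Q^*$ almost surely on the event that every pair is queried infinitely often. The second assumption holds if $\sum_i\gamma_i^q<\infty$ for some $q\in(0,\infty)$, and also if $\gamma_i\log i\to0$.
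\end{cor}

The hypotheses of \citet[Theorem~3.1]{sd} force infinitely many visits to each pair, $\sum_i\gamma_i=\infty$ and $\sum_i\gamma_i^2<\infty$. Their theorem is thus the case $q=2$.

To count iterations, let $\mu\in(0,1]$ and $\tau\ge1$. Call the queries \emph{$(\mu,\tau)$-regular up to $T$} if every interval of $h\ge\tau$ iterations in $[0,T)$ contains at least $\mu h$ visits to each pair.

\begin{cor}\label{cor:sample}
There is a universal constant $C$ with the following property. Let $C_r=1$, $\|Q_0\|_\infty\le H$, $T\ge3$ and $L=\log(NdT/\delta)$. Assume $T\ge64H\tau\log T$ and $\mu T\ge CH^2(K+L)$, and use the constant learning rate $64H\log T/(\mu T)$. Outside an event of probability $\delta$, if the queries are $(\mu,\tau)$-regular up to $T$, then
\[
\|Q_T-Q^*\|_\infty\le CL\sqrt{\frac{H^5}{\mu T}}.
\]
Hence $\widetilde O\bigl(\mu^{-1}(H^5\varepsilon^{-2}+H^2K)+H\tau\bigr)$ iterations suffice for accuracy $\varepsilon$.
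\end{cor}

\begin{rem}[Exploration]
The cyclic rule is $(1/(2d),d)$-regular. Suppose next that $\PP(Z_t=z\mid\G_{t-1})\ge4\mu$ for all $z$ and $t\ge1$. By the Chernoff bound, a given interval of length $h\ge2$ contains fewer than $\mu h$ visits to $z$ with probability at most $e^{-\mu h/4}$. So with probability at least $1-\delta$ the queries are $(\mu,4\mu^{-1}\log(dT^2/\delta))$-regular up to $T$. This covers both the $\varepsilon$-greedy trajectories of \citet[Remark~3.4]{sd} and their independent uniform queries.
\end{rem}

\subsection{Lower bounds}\label{sec:lower}
For $n\ge3$ we define a coin toss problem $\mathcal M_n$ with $N=2$ and $C_r=1$. Its states are $s,+,-$. Put
\[
U=\{j/\sqrt n:j\in\mathbb Z\}\cap[-\tfrac12,\tfrac12],\qquad m=\lceil192\log n\rceil,\qquad A=\{0\}\cup\bigl(U\times\{1,\dots,m\}\bigr).
\]
The states $\pm$ are absorbing under all actions and both candidates. At $-$, every action pays $-1$. At $+$, action $0$ pays $1$ and the others pay $0$. All transitions from $s$ pay $0$. At $(s,0)$ both candidates stay at $s$. At $(s,(u,j))$ the first candidate stays at $s$, and the second, the \emph{coin}, moves to $\pm$ with probability $(1\pm u)/2$. By \eqref{eq:bellman},
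\[
V(\pm)=\pm H,\qquad V(s)=Q^*(s,0)=0.
\]
A sweep queries the pairs $(s,a)$ with $a\ne0$, then $(s,0)$, and then the pairs at the absorbing states.

\begin{thm}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $n\ge3$ and $H\ge C\log^3n$. Let $(\gamma_i)\subseteq[0,1]$ be any deterministic sequence, and put $\gamma_*=\max\{H/n,\min_{i<n}\gamma_i\}$. Run $n$ sweeps of Algorithm~\ref{alg:sd} on $\mathcal M_n$ from $Q_0=0$. Then, with probability at least $1-2/n$,
\begin{equation}\label{eq:lower}
\|Q_{nd}-Q^*\|_\infty\ge c\min\Bigl\{H,\frac{H^2\sqrt{\gamma_*}}{\log^{3/2}n}\Bigr\}\ge c\min\Bigl\{H,\sqrt{\frac{H^5}{n\log^3n}}\Bigr\}.
\end{equation}
The same holds if the scores are computed with the true kernels.
\end{thm}

In $\mathcal M_n$ we have $K=2$ and $\log d=O(\log n)$, so \eqref{eq:lower} matches Corollary~\ref{cor:sample} up to powers of $\log n$. The learning rates may depend on $n$, on $\alpha$ and on the problem itself. The last assertion shows that the loss is caused by the selection step, and is not an estimation error.

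\begin{rem}[Polynomial learning rates]
The experiments of \citet{sd} mostly use $\gamma_i=(i+1)^{-\omega}$ with $\omega=0.6$. Let $0<\omega<1$ and $B=H$, and take $S$ in the middle of $n$ sweeps. Once \eqref{eq:burn} holds and $n^{1-\omega}$ exceeds a large multiple of $H\log n$, Theorem~\ref{thm:main} gives the error $\widetilde O(H^2n^{-\omega/2})$. Since $\gamma_*\ge n^{-\omega}$, Theorem~\ref{thm:lower} matches this bound too.
\end{rem}

The transient term in \eqref{eq:main} has the right form: with one state, one action and $\gamma_i=1$, the error is multiplied by exactly $\alpha$ in each round. It remains to examine \eqref{eq:burn}. It arises because the algorithm reuses its empirical laws, so that $v_t$ may become correlated with them.

\begin{prop}\label{prop:burn}
Fix $H\ge100$ and $\rho_0\in\N$. For every large even $K$ there are a problem with $N=2$, $C_r=1$, support size $K$ and $d=O(K)$, and a query rule, with the following property. Run Algorithm~\ref{alg:sd} with $Q_0=1$ and constant learning rate $K^{-1/2}$. With probability tending to one as $K\to\infty$, there are times $S<T\le K^3$ such that
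\[
N_S^*=\lfloor10^{-4}H^2K\rfloor,\qquad\rho(S,T)\ge\rho_0,\qquad\|Q_T-Q^*\|_\infty\ge\tfrac12 .
\]
\end{prop}

Here the right-hand side of \eqref{eq:main} is at most $2He^{-\rho_0/(4H)}+o(1)$. Theorem~\ref{thm:main} therefore becomes false if the constant $32$ in \eqref{eq:burn} is replaced by one below $10^{-4}$. The query rule in the proposition is adaptive. We do not know whether the burn-in is needed for cyclic or independent queries.

\subsection{A variant with one table per candidate}
The selection step can be avoided by moving the minimum into the continuation value.

\begin{alg}\label{alg:var}
Put $Q_0^{(k)}=Q_0$ for all $k$, and let $Q_t=\min_kQ_t^{(k)}$ and $v_t(y)=\max_aQ_t(y,a)$. At iteration $t$, with $z=Z_t$ and $i=N_t(z)$, set for every $k$
\[
Q_{t+1}^{(k)}(z)=(1-\gamma_i)Q_t^{(k)}(z)+\gamma_i\Bigl(r\bigl(z,Y_i^{(k)}(z)\bigr)+\alpha v_t\bigl(Y_i^{(k)}(z)\bigr)\Bigr),
\]
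and keep all other entries.
\end{alg}

This uses the same observations as Algorithm~\ref{alg:sd}. It stores $O(Nd)$ numbers and no transition tables.

\begin{thm}\label{thm:variant}
For every sequence of learning rates and every query rule, with probability at least $1-\delta$, Algorithm~\ref{alg:var} satisfies for all $S<T$
\[
\|Q_T-Q^*\|_\infty\le2Be^{-\rho(S,T)/(2H)}+4C_rH^{3/2}\Bigl(\max_{N_S^*\le i<T}\gamma_i\Bigr)^{1/2}\Bigl(\log\frac{4NdT^5}{\delta}\Bigr)^{1/2}.
\]
Consequently, Corollary~\ref{cor:sample} holds for Algorithm~\ref{alg:var} with the error bound $CL\sqrt{H^4/(\mu T)}$, and with the assumption $\mu T\ge CH^2(K+L)$ weakened to $\mu T\ge64H\log T$.
\end{thm}

For $N=1$ both algorithms reduce to classical $Q$-learning. By \citet{li24}, the exponent four therefore cannot be lowered for constant learning rates. Together, Theorems~\ref{thm:lower} and~\ref{thm:variant} show that the horizon exponent of Algorithm~\ref{alg:sd} jumps from four to five as soon as there is a second candidate.

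\appendix
\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{Auxiliary results}
Put $\Pi_{m,l}=\prod_{i=m}^{l-1}(1-\gamma_i)$ and $w_{i,l}=\gamma_i\Pi_{i+1,l}$, so that $\sum_{i=m}^{l-1}w_{i,l}=1-\Pi_{m,l}$. For a function $D$ on a finite set, put $|D|_+=\max\{0,\max D\}$. We use two standard inequalities.

\begin{lem}[\citealp{hoeffding}; \citealp{weissman}]\label{lem:conc}~
\begin{itemize}
\item[(i)] Let $(M_j)$ be a martingale with $M_0=0$ whose $j$th increment lies, conditionally on the past, in an interval of deterministic length $c_j$. Then $\PP(\sup_j|M_j|>x)\le2\exp(-2x^2/\sum_jc_j^2)$ for $x>0$.
\item[(ii)] Let $\widehat P$ be the empirical law of $n$ independent samples from a law $P$ on at most $K$ points. Then $\PP(\|\widehat P-P\|_1\ge x)\le2^Ke^{-nx^2/2}$ for $x>0$.
\end{itemize}
\end{lem}

The next lemma is deterministic.

\begin{lem}\label{lem:comp}
Let $I$ be a finite set, $\beta\in[0,1)$, $\eta,\eta'\ge0$ and $S<T$. Let $D_t:\Zc\times I\to\R$ for $S\le t\le T$. Suppose that iteration $t$ changes only the entries with $z=Z_t$, and that these satisfy, with $i=N_t(z)$,
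\[
D_{t+1}(z,\iota)\le(1-\gamma_i)D_t(z,\iota)+\gamma_i\bigl(\beta|D_t|_++\eta+\xi_i(z,\iota)\bigr).
\]
Suppose also that $\sum_{i=m}^{l-1}w_{i,l}\xi_i(z,\iota)\le\eta'$ for all $z,\iota$ and all $N_S(z)\le m<l\le N_T(z)$. Then
\[
|D_T|_+\le e^{-(1-\beta)\rho(S,T)/2}|D_S|_++\frac{\eta+\eta'}{1-\beta}.
\]
\end{lem}

\begin{proof}
For each $(z,\iota)$ define $W_{N_S(z)}=0$ and $W_{i+1}=\max\{0,(1-\gamma_i)W_i+\gamma_i\xi_i\}$. Each $W_l$ is zero or one of the sums in the hypothesis, so $0\le W_l\le\eta'$. Put $c=(\eta+\beta\eta')/(1-\beta)$ and
\[
E_t(z,\iota)=D_t(z,\iota)-W_{N_t(z)}(z,\iota)-c.
\]
Then $|D_t|_+\le|E_t|_++\eta'+c$. Since $\beta(\eta'+c)+\eta=c$, the updated entries satisfy
\[
E_{t+1}(z,\iota)\le(1-\gamma_i)E_t(z,\iota)+\gamma_i\beta|E_t|_+.
\]
Hence $|E_t|_+$ is nonincreasing. At the end of a round starting at $t_0$, each entry is at most $(\Pi+(1-\Pi)\beta)|E_{t_0}|_+$. Here $\Pi\le e^{-1}\le1/2$ is the product of the factors $1-\gamma_i$ applied to that entry. Each round therefore multiplies $|E_t|_+$ by at most $1-(1-\beta)/2$. Finally, $|E_S|_+\le|D_S|_+$ and $\eta'+c=(\eta+\eta')/(1-\beta)$.
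\end{proof}

\begin{lem}\label{lem:noise}
Let $(\xi_i)_{i\ge0}$ be martingale differences, each lying conditionally on the past in an interval of length $2B$. Let $\delta'\in(0,1)$. With probability at least $1-\delta'$, for all $m<l$,
\[
\Bigl|\sum_{i=m}^{l-1}w_{i,l}\xi_i\Bigr|\le17B\max_{m\le i<l}\sqrt{\gamma_i\log\frac2{\delta'p_i}}.
\]
\end{lem}

\begin{proof}
For $\gamma_i>0$, let $J_i$ be the union of all intervals that contain $i$, have mass at most $2$, and contain no rate larger than $\gamma_i$. This is an interval of mass at most $4$, so $\sum_{j\in J_i}\gamma_j^2\le4\gamma_i$. Put $x_i=B\sqrt{8\gamma_i\log(2/(\delta'p_i))}$. By Lemma~\ref{lem:conc}(i), outside an event of probability $\delta'p_i$, all partial sums of $\gamma_j\xi_j$ along $J_i$ have modulus at most $x_i$. Assume that this holds for every such $i$.

Fix $m<l$ and let $x=\max_{m\le i<l}x_i$. An interval $J\subseteq[m,l)$ of mass in $(0,2]$ lies in $J_i$, where $i\in J$ carries its largest rate. Thus $|\sum_{j\in J}\gamma_j\xi_j|\le2x$. An interval of mass $G$ splits into at most $1+G$ intervals of mass at most $2$, so its sum has modulus at most $2x(1+G)$.

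For $u\in(0,1)$, the set $J(u)=\{i\in[m,l):\Pi_{i+1,l}>u\}$ is an interval of mass at most $1+\log(1/u)$. Therefore
\[
\Bigl|\sum_{i=m}^{l-1}w_{i,l}\xi_i\Bigr|=\Bigl|\int_0^1\sum_{i\in J(u)}\gamma_i\xi_i\,du\Bigr|\le2x\int_0^1\Bigl(2+\log\frac1u\Bigr)du=6x,
\]
and $6\sqrt8<17$.
\end{proof}

\begin{lem}\label{lem:mom}
Let $X$ be centered with variance $\sigma^2>0$ and $\E X^4\le4\sigma^4$. Then $\E|X|\ge\sigma/2$ and $\PP(X\ge\sigma/8)\ge1/64$.
\end{lem}

\begin{proof}
H\"older's inequality gives $\sigma^2\le(\E|X|)^{2/3}(\E X^4)^{1/3}$, which proves the first claim. The second follows from $\sigma/4\le\E X^+\le\sigma/8+\sigma\,\PP(X\ge\sigma/8)^{1/2}$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Delta_t=Q_t-Q^*$.

\medskip\noindent\emph{Step 1: the good event.}
By Lemma~\ref{lem:conc}, the inequalities
\begin{equation}\label{eq:emp}
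\bigl|(\widehat\PP_i^{(k)}(z)-\PP^{(k)}(z))g_z^*\bigr|\le B\sqrt{\frac{2\ell_i}i},\qquad
\bigl\|\widehat\PP_i^{(k)}(z)-\PP^{(k)}(z)\bigr\|_1\le\sqrt{\frac{2(K+\ell_i)}i}
\end{equation}
hold for all $z$, $k$ and $i\ge1$, outside an event of probability $3Nd\sum_{i\ge1}e^{-\ell_i}\le\delta/2$.

Let $t_i=t_i(z)$ be the time of the $(i+1)$st query of $z$, which is a stopping time. Put
\[
\xi_i(z)=g_{t_i}\bigl(Y_i^{(k_{t_i})}(z)\bigr)-\PP^{(k_{t_i})}(z)g_{t_i}
\]
if $t_i<\infty$, and $\xi_i(z)=0$ otherwise. Both $k_t$ and $g_t$ are $\G_t$-measurable. Hence $\xi_i(z)$ is $\G_{t_{i+1}}$-measurable, and conditionally on $\G_{t_i}$ it is centered and lies in an interval of length $2B$. Apply Lemma~\ref{lem:noise} to each pair with $\delta'=\delta/(2d)$. With probability at least $1-\delta$, its conclusions and \eqref{eq:emp} all hold. We work on this event and fix $S<T$ as in the theorem.

\medskip\noindent\emph{Step 2: the selection error.}
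Let $S\le t<T$, $z=Z_t$ and $i=N_t(z)\ge n$. Since $k_t$ minimizes the score,
\[
0\le\PP^{(k_t)}(z)g_t-\min_k\PP^{(k)}(z)g_t\le2\max_k\bigl|(\widehat\PP_i^{(k)}(z)-\PP^{(k)}(z))g_t\bigr|.
\]
Both bounds in \eqref{eq:emp} decrease in $i$, and by \eqref{eq:burn} the second is at most $1/(4H)$. As $\|g_t-g_z^*\|_\infty\le\alpha\|\Delta_t\|_\infty$, the right-hand side above is at most $\eta+\|\Delta_t\|_\infty/(2H)$, where $\eta=2B\sqrt{2\ell_n/n}$. By \eqref{eq:bellman} we also have $|\min_k\PP^{(k)}(z)g_t-Q^*(z)|\le\alpha\|\Delta_t\|_\infty$. With $\beta=1-1/(2H)$, this gives
\[
\bigl|\PP^{(k_t)}(z)g_t-Q^*(z)\bigr|\le\beta\|\Delta_t\|_\infty+\eta .
\]

\medskip\noindent\emph{Step 3: comparison.}
The update reads
\[
\Delta_{t+1}(z)=(1-\gamma_i)\Delta_t(z)+\gamma_i\bigl(\PP^{(k_t)}(z)g_t-Q^*(z)+\xi_i(z)\bigr).
\]
So Lemma~\ref{lem:comp} applies with $I=\{-1,1\}$, $D_t(z,\iota)=\iota\Delta_t(z)$, noise $\iota\xi_i(z)$ and $\eta'=17B\sqrt{\theta_{n,T}}$. Since $|D_t|_+=\|\Delta_t\|_\infty$ and $4\sqrt2<6$, it yields \eqref{eq:main}.
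\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
Since $p_i\to0$, the assumption implies $\gamma_i\to0$. Hence $\sup_{T>n}\theta_{n,T}\to0$ as $n\to\infty$. If every pair is queried infinitely often, then $N_S^*\to\infty$, and $\rho(S,T)\to\infty$ as $T\to\infty$ for each $S$. In \eqref{eq:main}, let $T\to\infty$ and then $S\to\infty$. As $\delta$ is arbitrary, this proves the convergence.

If $\sum_i\gamma_i^q<\infty$, take $p_i$ proportional to $\gamma_i^q+2^{-i}$. Then $\gamma_i\log(1/p_i)\le\gamma_i(O(1)+q\log(1/\gamma_i))\to0$. If $\gamma_i\log i\to0$, take the default $p_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Let $\gamma$ be the learning rate, which is at most one if $C\ge64$. Take $S=\lceil T/2\rceil$. Regularity gives $\mu T/2\le n=N_S^*\le T$. Hence $\ell_n=O(L)$, and \eqref{eq:burn} holds for large $C$.

We have $1/(\mu\gamma)=T/(64H\log T)\ge\tau\ge1$. So every interval of length $\lceil1/(\mu\gamma)\rceil\le T/(32H\log T)$ is a round. Since $T-S\ge T/3$, it follows that $\rho(S,T)\ge4H\log T$. The first term in \eqref{eq:main} is thus at most $2H/T$. With $B=H$ and $\theta_{n,T}=O(\gamma L)$, the second is $O(L\sqrt{H^5/(\mu T)})$.
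\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variant}]
Put $B_*=C_rH$ and $q^{(k)}(z)=\PP^{(k)}(z)g_z^*$, so that $V(y)=\max_a\min_kq^{(k)}(y,a)$. As before, all tables are bounded by $B$. For integers $0\le n<T$, let
\[
\bar\gamma=\max_{n\le i<T}\gamma_i,\qquad L_T=\log(4NdT^5/\delta),\qquad\kappa=\sqrt{H\bar\gamma L_T}.
\]
If $N_S^*=n$ and $\bar\gamma=0$, then $\rho(S,T)=0$ and the claim is trivial. So assume $\bar\gamma>0$.

\medskip\noindent\emph{Step 1: the envelope.}
If $\kappa\le1/2$, put $\lambda=\kappa/B_*$ and
\[
\Phi(v)=\lambda^{-1}\log(1+\lambda v)+\kappa B_*,\qquad|v|\le B_*.
\]
If $\kappa>1/2$, put $\Phi\equiv B_*$. In both cases $\Phi$ is concave and nondecreasing. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, we have $0\le\Phi(v)-v\le\kappa B_*$ in the first case. In the second, $0\le\Phi(v)-v\le2B_*\le4\kappa B_*$. For $|r|\le C_r$ and $|v|\le B_*$, concavity gives
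\begin{equation}\label{eq:env}
\Phi(r+\alpha v)\ge(1-\alpha)\Phi(Hr)+\alpha\Phi(v)\ge r+\alpha\Phi(v).
\end{equation}

\medskip\noindent\emph{Step 2: the noise.}
For $\iota\in\{-1,1\}$ define
\[
\xi_i(z,k,\iota)=\Phi\bigl(\iota g_z^*(Y_i^{(k)}(z))\bigr)-\Phi\bigl(\iota q^{(k)}(z)\bigr).
\]
If $\kappa>1/2$, these variables vanish and we put $\eta'=0$. Otherwise put $\eta'=\bar\gamma L_T/\lambda=\kappa B_*/H$. The $\xi_i$ are then independent in $i$, and
\[
\E e^{\lambda\xi_i}=\E\,\frac{1+\lambda\iota g_z^*(Y_i^{(k)}(z))}{1+\lambda\iota q^{(k)}(z)}=1.
\]
For $n\le i<l\le T$ we have $0\le w_{i,l}\le\bar\gamma$, so Jensen's inequality gives $\E e^{\lambda w_{i,l}\xi_i/\bar\gamma}\le1$. By Markov's inequality,
\[
\PP\Bigl(\sum_{i=m}^{l-1}w_{i,l}\xi_i>\eta'\Bigr)\le e^{-L_T}\qquad(n\le m<l\le T).
\]
For each $T$ there are at most $2NdT^3$ choices of $(z,k,\iota,n,m,l)$. The probability that any of these events occurs, for any $T$, is at most $\sum_T\delta/(2T^2)<\delta$. Assume that none occurs.

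\medskip\noindent\emph{Step 3: comparison.}
Given $S<T$, use the function $\Phi$ belonging to $n=N_S^*$ and $T$, and put
\[
D_t(z,k,\iota)=\iota Q_t^{(k)}(z)-\Phi\bigl(\iota q^{(k)}(z)\bigr).
\]
A nondecreasing function commutes with finite maxima and minima. Hence $\iota v_t(y)\le\Phi(\iota V(y))+|D_t|_+$ for both signs. With \eqref{eq:env}, this gives
\[
\iota\bigl(r(z,y)+\alpha v_t(y)\bigr)\le\Phi\bigl(\iota g_z^*(y)\bigr)+\alpha|D_t|_+.
\]
Thus Lemma~\ref{lem:comp} applies with $\beta=\alpha$ and $\eta=0$. As $|D_S|_+\le2B$, it gives $|D_T|_+\le2Be^{-\rho(S,T)/(2H)}+H\eta'$. Adding the bound on $\Phi(v)-v$, we obtain in both cases
\[
\max_k\|Q_T^{(k)}-q^{(k)}\|_\infty\le2Be^{-\rho(S,T)/(2H)}+4\kappa B_*.
\]
The left-hand side dominates $\|Q_T-Q^*\|_\infty$, which proves the bound. The last assertion follows from $\rho(\lceil T/2\rceil,T)\ge4H\log T$, as in the proof of Corollary~\ref{cor:sample}.
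\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Throughout, $C$ is a sufficiently large universal constant. Put
\[
M=3+\log n,\qquad\kappa_*=\frac H{4000}\sqrt{\frac{\gamma_*}M},\qquad\varepsilon=\min\Bigl\{\frac H8,\frac{H\kappa_*}{16M}\Bigr\}.
\]
We show that the error is at least $\varepsilon$ with probability at least $1-2/n$, which implies \eqref{eq:lower}. Number the sweeps from $0$, so that sweep $i$ uses the rate $\gamma_i$. Let $y_i$ and $q_i(a)$ be the entries at $(s,0)$ and at $(s,a)$, $a\ne0$, before sweep $i$.

\medskip\noindent\emph{Step 1: the recursion.}
Let $\pi_i=\prod_{l<i}(1-\gamma_l/H)$. Before sweep $i$, the estimated values of the absorbing states are $\pm H(1-\pi_i)$. Indeed, at $+$ the entry of action $0$ is always the largest. At $-$ all entries agree at the start of a sweep and updates do not increase them, so all receive the same target.

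Let $\zeta_i(a)\in\{-1,1\}$ be the outcome of the coin of action $a$ in sweep $i$, and let $\bar\zeta_i(a)$ be the mean of the first $i$ outcomes. Put $b_i=\alpha H(1-\pi_i)$. In sweep $i\ge1$, the coin has score $b_i\bar\zeta_i(a)$ and, if it is selected, target $b_i\zeta_i(a)$. The other candidate has score at least $\alpha y_i$. Moreover,
\begin{equation}\label{eq:ratchet}
y_{i+1}=(1-\gamma_i)y_i+\alpha\gamma_i\max\Bigl\{y_i,\max_{a\ne0}q_{i+1}(a)\Bigr\}\ge\Bigl(1-\frac{\gamma_i}H\Bigr)y_i\ge0 .
\end{equation}

If $H\pi_n\ge\varepsilon$, the error at $(+,0)$ is at least $\varepsilon$ and we are done. So assume $\pi_n<\varepsilon/H\le1/8$. Then $[0,n)$ has mass at least $H(1-\pi_n)>H/2$. In particular $n>H/2$ is large, so $|U|\le n$ and $|A|\le n^2$.

Let $n_0\ge1$ be the least index for which $[n_0,n)$ has mass at most $H/2$. This mass is at least $H/2-1$. For $n_0\le i\le n$ we have $\pi_n/\pi_i\ge1/2$, and hence
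\begin{equation}\label{eq:late}
\pi_i\le2\varepsilon/H,\qquad H/2\le b_i\le H,\qquad y_n\ge y_i/2.
\end{equation}
Since $Q^*(s,0)=0$, it suffices to find $i\in[n_0,n]$ with $y_i\ge2\varepsilon$.

\medskip\noindent\emph{Step 2: blocks.}
Starting at $n_0$, cut from $[n_0,n)$ as many consecutive blocks $[n_j,n_{j+1})$, $0\le j<J$, as possible, each the shortest one of mass at least $M$. Each has mass below $M+1\le2M$, and $J\ge\lfloor(H/2-1)/(M+1)\rfloor\ge H/(4M)$. The \emph{tail} of a block is its shortest final segment of mass at least $1$. The part before the tail has mass at least $M-2$. So for $p$ in the tail of block $j$,
\begin{equation}\label{eq:forget}
\Pi_{n_j,p+1}\le e^{-(M-2)}\le1/(2n).
\end{equation}

Put $h_j=n_{j+1}-n_j$ and $\kappa_j=H/(1000\sqrt{h_j})$. Call block $j$ \emph{good} if
\[
h_j\le4n/J\qquad\text{and}\qquad h_j\le n_j/(8\cdot10^6\log n).
\]
The first condition fails for at most $J/4$ blocks. When the second fails, $\log(n_{j+1}/n_j)\ge1/(16\cdot10^6\log n)$. This happens at most $16\cdot10^6\log^2n$ times, which is at most $J/4$ because $H\ge C\log^3n$. Thus at least half of the blocks are good.

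A good block has $h_j\le16Mn/H$, and every block has $h_j\min_{i<n}\gamma_i\le2M$. So for good blocks $h_j\le16M/\gamma_*$, and
\begin{equation}\label{eq:kappa}
\kappa_j\ge\kappa_*,\qquad\kappa_j\ge H\sqrt{\frac{8\log n}{n_j}}\ge\frac H{\sqrt n}.
\end{equation}
All objects in this step are deterministic.

\medskip\noindent\emph{Step 3: the good event.}
By Hoeffding's one-sided inequality, outside an event of probability $n|A|n^{-4}\le1/n$,
\begin{equation}\label{eq:E1}
\bar\zeta_i(a)\le u+\sqrt{8\log n/i}\qquad\text{for all }1\le i\le n\text{ and all actions $a$ of bias }u\in U.
\end{equation}
For $p$ in the tail of block $j$ and an action $a$ of bias $u$, put
\[
X_p(a)=\sum_{i=n_j}^pw_{i,p+1}\,b_i\,(\zeta_i(a)-u).
\]
The variable $\zeta_i(a)-u$ has variance at least $3/4$ and modulus at most $3/2$. Its fourth moment is therefore at most three times its squared variance, and by independence the same is true of $X_p(a)$. By \eqref{eq:forget}, the weights add up to at least $1/2$. The Cauchy--Schwarz inequality and \eqref{eq:late} then give
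\[
\operatorname{Var}X_p(a)\ge\frac34\cdot\frac{H^2}4\cdot\frac1{4h_j}\ge(200\kappa_j)^2 .
\]
By Lemma~\ref{lem:mom}, $\PP(X_p(a)\ge25\kappa_j)\ge1/64$. The $m$ coins of bias $u$ are independent. Hence, outside an event of probability $n^2e^{-m/64}\le1/n$,
\begin{equation}\label{eq:E2}
\max_{a\text{ of bias }u}X_p(a)\ge25\kappa_j\qquad\text{for all $u\in U$, all $j$, and all $p$ in the tail of block }j.
\end{equation}
Assume \eqref{eq:E1} and \eqref{eq:E2}. Suppose, for a contradiction, that $y_i<2\varepsilon$ for all $i\in[n_0,n]$.

\medskip\noindent\emph{Step 4: the change over one block.}
Fix a block $j$ and write $y=y_{n_j}$ and $b=b_{n_j}$. We have $b_{i+1}-b_i=\alpha\gamma_i\pi_i$ and $M\varepsilon/H\le\kappa_*/16$. So \eqref{eq:ratchet} and \eqref{eq:late} give, for $n_j\le i\le n_{j+1}$,
\begin{equation}\label{eq:drift}
y_i\ge\alpha y_i\ge y-\frac{2M+1}H\,2\varepsilon\ge y-\kappa_*,\qquad0\le b_i-b\le\frac{4M\varepsilon}H\le\kappa_*.
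\end{equation}
In particular, no block lowers the entry at $(s,0)$ by more than $\kappa_*$.

Now let the block be good, and write $\kappa=\kappa_j$. Since $0\le y\le H/4$ and $\kappa\le H/1000$, the real interval $[(y-5\kappa)/b,(y-4\kappa)/b]$ lies in $[-1/2,1/2]$. By \eqref{eq:kappa}, its length is at least $1/\sqrt n$. It therefore contains some $u\in U$.

For every action $a$ of this bias and every sweep $i$ of the block, \eqref{eq:kappa}, \eqref{eq:E1} and \eqref{eq:drift} give
\[
b_i\bar\zeta_i(a)\le b_iu+\kappa\le bu+2\kappa\le y-2\kappa<\alpha y_i.
\]
So these coins are selected throughout the block. The same is true if the exact score $b_iu$ is used. For $p$ in the tail, it follows that
\[
q_{p+1}(a)=bu+\Pi_{n_j,p+1}\bigl(q_{n_j}(a)-bu\bigr)+\sum_{i=n_j}^pw_{i,p+1}(b_i-b)u+X_p(a).
\]
The second term has modulus at most $H/n\le\kappa$ by \eqref{eq:forget}, and the third at most $\kappa$ by \eqref{eq:drift}. By \eqref{eq:E2}, $\max_aq_{p+1}(a)\ge y+18\kappa$.

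Every target of $(s,0)$ in the tail is thus at least $\alpha(y+18\kappa)\ge y+7\kappa$. At the start of the tail the entry is at least $y-\kappa$, and the tail leaves a weight of at most $e^{-1}\le1/2$ on this value. Hence
\[
y_{n_{j+1}}\ge\tfrac12(y-\kappa)+\tfrac12(y+7\kappa)\ge y_{n_j}+3\kappa_*.
\]

\medskip\noindent\emph{Step 5: conclusion.}
Summing over the blocks and using $y_{n_0}\ge0$, we obtain
\[
y_{n_J}\ge\frac J2\cdot3\kappa_*-\frac J2\,\kappa_*=J\kappa_*\ge\frac{H\kappa_*}{4M}\ge4\varepsilon.
\]
This contradicts $y_{n_J}<2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:burn}]
Here $H$ and $\rho_0$ are fixed and $K\to\infty$. The symbol $o(1)$ denotes terms that tend to zero in probability, uniformly over the table entries concerned. We write $v(x)$ for the current value of $\max_aQ_t(x,a)$.

\medskip\noindent\emph{Step 1: the problem.}
Let $A=\{j/H:j\in\mathbb Z,\ |j|\le H\}$. The states are $s$, $s'$, and disjoint sets $F_a$, $a\in A$, of $K$ \emph{leaves} each. From $s'$ and from every leaf, all actions and candidates lead to $s$ with reward $0$. At $(s,a)$, the first candidate leads to $s'$ with reward $0$, and the second is uniform on $F_a$ with reward $a$. By \eqref{eq:bellman}, $V\equiv0$. It therefore suffices to reach $v(s)\ge1/2$ at time $T$.

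Put $n=\lfloor10^{-4}H^2K\rfloor\ge K$. The rule begins by querying every pair $n$ times in a row, with the pairs at $s$ last. Let $S=dn$. At this time all values other than $v(s)$ equal $\alpha+o(1)$, and $v(s)=\alpha^2+o(1)$.

\medskip\noindent\emph{Step 2: oversampled leaves.}
Group each $F_a$ into $K/2$ fixed couples. Let $E_a$ contain, from each couple, a leaf that has been sampled at least as often as the other. The difference of the two counts in a couple is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$. It has variance $\sigma^2=2n/K\ge1$ and fourth moment at most $\sigma^2+3\sigma^4$. By Lemma~\ref{lem:mom},
\[
\E\,\widehat\PP_n^{(2)}(s,a)(E_a)-\frac12\ge\frac1{2n}\cdot\frac K2\cdot\frac\sigma2=\frac{\sqrt2}8\sqrt{\frac Kn}\ge\frac{17}H .
\]
Changing one sample changes $\widehat\PP_n^{(2)}(s,a)(E_a)$ by at most $1/n$. By Lemma~\ref{lem:conc}(i), applied to its Doob martingale, it is within $o(1)$ of its mean. After time $S$, each pair will be queried only $o(n)$ times. So with probability tending to one, every $E_a$ has empirical probability at least $1/2+16/H$ throughout $[S,T]$. Its true probability is $1/2$.

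\medskip\noindent\emph{Step 3: a cycle.}
To \emph{refresh} a pair means to query it $\lceil\sqrt K\log K\rceil$ times in a row. To refresh a state means to refresh all its pairs. A refresh leaves a weight of at most $1/K$ on the old entry. No state is its own successor, so the relevant continuation values stay fixed during a refresh. The weighted sampling noise in a refresh of $(s,a)$ has variance $O(K^{-1/2})$, and all other pairs are deterministic. Each pair will be refreshed a bounded number of times, so all these errors are $o(1)$.

Suppose that $v(s)=h\in[1/2,1]$. A \emph{cycle} consists of four stages.
\begin{itemize}
\item[(a)] Refresh all leaves. Their values become $\alpha h+o(1)$.
\item[(b)] Refresh $s'$ and then $s$, and do this $\lceil H\rceil$ times. As the leaves have equal values up to $o(1)$, every target at $(s,a)$ is $\min\{\alpha v(s'),a+\alpha^2h\}+o(1)$. Each repetition thus multiplies $v(s)$ by $\alpha^2$, up to $o(1)$. At the end $v(s)=h'+o(1)$, where $h'=\alpha^{2\lceil H\rceil}h\le e^{-2}h$.
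\item[(c)] Refresh the leaves in the sets $E_a$. The second candidate at $(s,a)$ now has the true mean target $m_a=a+\alpha^2(h+h')/2+o(1)$. Since $\alpha^2(h-h')\ge0.4$, Step~2 shows that its score is at most $m_a-6/H$.
\item[(d)] While $v(s)<1/2$, and at most $\lceil H\rceil$ times, do the following. Refresh $s'$, so that the first candidates have the score $w=\alpha^2v(s)+o(1)$. Choose $a$ with $w+4/H\le m_a\le w+5/H$, and refresh $(s,a)$.
\end{itemize}
In (d), the action exists because $A$ is a grid of mesh $1/H$ in $[-1,1]$. Its second candidate has score at most $w-1/H$, so it is selected throughout the refresh. The entry becomes $m_a+o(1)$. Since $w\ge v(s)-1/H-o(1)$, this raises $v(s)$ by at least $2/H$ and at most $6/H$. Stage (d) therefore ends with $v(s)\in[1/2,1]$ again.

Stages (a) and (b) refresh every pair, so each cycle contains a round. Let $T$ be the end of the $\rho_0$th cycle. Then $T=O(K^2)$, $\rho(S,T)\ge\rho_0$, and $v(s)\ge1/2$ with probability tending to one.
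\end{proof}

\end{document}
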